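# Unbiased Principal Components Characterize Normal Measurement Error in Independent Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask which distributions of additive measurement error leave the principal components of a fixed data matrix unbiased in direction, meaning that the error-free component is an eigenvector of the expected projection onto the observed one. Second-order perturbation theory suggests that uncorrelated errors of equal variance are enough. We show that they are not. Suppose that there are at least three variables and three samples, and that the errors are independent between samples. If the loadings, or the scores, of one component other than the last are unbiased for every data matrix, then all error entries are independent, centred and normal with a common variance. No moments are assumed, and the errors within a sample may be arbitrarily dependent. If the errors are centred, have $m$ finite moments and first depart from this normal model in the $m$th cumulant, the bias at a small error scale $\sigma$ has exact order $\sigma^m$ for almost every data matrix. For rank-one data, we compute the bias due to skewness and kurtosis.

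*Key words:* characterization of the normal distribution, cumulants, eigenvectors, measurement error, perturbation theory, principal component analysis

## 1. Introduction

Principal component analysis (PCA) is routinely applied to error-prone data without any correction. The error makes the components more variable, and it may also turn them systematically away from the components of the error-free data. The second effect matters in its own right, because it survives when the results of repeated analyses are averaged.

Hellton & Thoresen (2014) conditioned on the error-free data and calculated the bias in eigenvalues, loadings and scores to second order, for normal errors with a general covariance matrix. Their Remark 1 notes that homogeneous, uncorrelated error adds a multiple of the identity to the expected covariance matrix, and concludes that the eigenvectors are exactly unbiased. This reasoning involves only two moments of the error. It is therefore natural to ask whether normality plays any role, and which error distributions actually leave the components unbiased.

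Earlier work gives sufficient conditions for a small or vanishing bias. For independent normal errors of equal variance and a large spectral gap, Koltchinskii & Xia (2016) showed that the bias of a spectral projection is aligned with the true projection, up to a small remainder. For sample covariance matrices, Fan *et al.* (2019) obtained exact unbiasedness of eigenspaces from a sign symmetry. Our definition of unbiasedness and the easy half of Theorem 2 follow their approach. The bias caused by unequal variances has been analysed by Zhang *et al.* (2022) and Liu *et al.* (2026), and Bao *et al.* (2021) showed that third and fourth cumulants enter the limiting distribution of the angle between observed and true singular vectors. We know of no earlier converse, deriving the error distribution from the absence of bias.

In this paper, we prove such a converse. With at least three variables and three samples, and errors that are independent between samples, unbiasedness of any one component other than the last, for all data matrices, forces the errors to be normal, uncorrelated and homogeneous. The result belongs with the classical characterizations of the normal distribution (Kagan *et al.*, 1973). Unlike Maxwell's theorem, it assumes no rotational symmetry of the error. The main work is to extract enough symmetry from one expected projection.

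## 2. Principal components and directional bias

Let $X$ be a fixed $p\times n$ matrix with variables as rows and samples as columns. We put $d=\min(p,n)$ and assume $d\ge3$, except in Remark 2. Write
$$X=\sum_{i=1}^d s_iv_iq_i^T,\qquad s_1\ge\dots\ge s_d\ge0,$$
for the singular value decomposition. The $i$th component has eigenvalue $\lambda_i=s_i^2/n$, loadings $v_i$ and scores $v_i^TX=s_iq_i^T$. Let $\Omega$ be the set of matrices with $s_1>\dots>s_d$. We use the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$ and its norm $\|\cdot\|$.

We observe $W=X+U$, where the distribution of $U$ does not depend on $X$. The error is called *white normal* if its entries are independent $N(0,\tau^2)$ variables for some $\tau\ge0$.

Because the signs of eigenvectors are arbitrary, we work with projections. For a non-empty set $\mathcal I\subset\{1,\dots,d-1\}$, let
$$P(X)=\sum_{i\in\mathcal I}v_iv_i^T,\qquad P'(X)=\sum_{i\in\mathcal I}q_iq_i^T .$$
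This covers single components as well as the span of the first few. Ties may be broken by any measurable rule. The directional bias is
$$B(X,U)=\{I-P(X)\}\;\mathbb E\{P(X+U)\}\;P(X).\tag{1}$$

We say that *the loadings of $\mathcal I$ are unbiased* if $B(X,U)=0$ for all $X\in\Omega$. Unbiasedness of the scores is defined in the same way with $P'$. For $\mathcal I=\{i\}$, the condition says that $v_i$ is an eigenvector of $\mathbb E(v_{W,i}v_{W,i}^T)$, where $v_{W,i}$ denotes the observed loadings. This is a weak requirement. It allows any amount of shrinkage and does not ask that $v_i$ be the leading eigenvector.

### 2.1. Characterization problem

The argument has three stages. First, data with large and nearly tied singular values isolate a small block of the error matrix. A tie of three components then shows that unbiasedness imposes a symmetry on any error distribution. Finally, independence turns this symmetry into normality.

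For a symmetric $k\times k$ matrix $Y$, let $\mu_1(Y)\ge\dots\ge\mu_k(Y)$ be the eigenvalues, and call $Y$ *simple* if they are distinct. For $\mathcal J\subset\{1,\dots,k\}$, put $\mu_{\mathcal J}=\sum_{j\in\mathcal J}\mu_j$ and let $\Pi_{\mathcal J}$ be the corresponding eigenprojection. At simple matrices, $\nabla\mu_{\mathcal J}=\Pi_{\mathcal J}$.

**Lemma 1.** *Let $X_0$ have singular values $s_{l+1}=\dots=s_{l+k}=1$, with the remaining ones distinct from each other and from 1. Let $V$ $(p\times k)$ and $Q$ $(n\times k)$ hold the tied singular vectors. Put $\mathcal J=\{1\le j\le k:l+j\in\mathcal I\}$ and, for a $p\times n$ matrix $\Delta$,*
$$\bar\Delta=\tfrac12\,(V^T\Delta Q+Q^T\Delta^TV).$$
*Then $s_{l+j}(LX_0+\Delta)-L\to\mu_j(\bar\Delta)$ as $L\to\infty$. On the set where $\bar\Delta$ is simple,*
$$P(LX_0+\Delta)\to P_0+V\,\Pi_{\mathcal J}(\bar\Delta)\,V^T\tag{2}$$
*locally uniformly, together with all derivatives in $\Delta$. Here $P_0$ projects onto the loadings of $X_0$ with indices in $\mathcal I$ outside the tie. The same holds for $P'$, with $Q$ in place of $V$.* See Appendix A.1 for the proof.

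The first theorem makes no assumption about dependence.

**Theorem 1 (Arbitrary errors).** *Let $p,n\ge3$, and let $U$ be any random $p\times n$ matrix. Assume one of the following.*

*(i) The loadings of some $\mathcal I$ are unbiased.*

*(ii) The scores of some $\mathcal I$ are unbiased.*

*(iii) $\mathbb E\|U\|^2<\infty$ and, for some $i<d$, $\mathbb E\,\lambda_i(X+U)$ depends on $X\in\Omega$ only through its singular values.*

*Then $v_1^TUq_1+v_2^TUq_2$ has the same distribution for all orthonormal pairs $v_1,v_2\in\mathbb R^p$ and $q_1,q_2\in\mathbb R^n$. In particular, if $\mathbb E\|U\|^2<\infty$, the entries of $U$ are centred and uncorrelated with a common variance.* See Appendix A.3 for the proof.

The next theorem is the main result.

**Theorem 2 (Characterization).** *Let $p,n\ge3$, and let $U$ have independent columns, or independent rows. If any one of (i)–(iii) holds, then $U$ is white normal. Conversely, white normal error satisfies (i)–(iii) for every $\mathcal I$ and every $i$.* See Appendix B.1 for the proof.

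Although the proof uses nearly tied eigenvalues, the bias is not confined to them. Let $K_j(\xi)$ be the $j$th cumulant of $\langle\xi,U\rangle$, a homogeneous polynomial in the matrix $\xi$. A centred error with $\mathbb E\|U\|^m<\infty$ *departs from white normal error at order $m$* in either of two cases:

- $m=2$, and $K_2$ is not a multiple of $\|\xi\|^2$;
- $m\ge3$, $K_2$ is a multiple of $\|\xi\|^2$, $K_j=0$ for $2<j<m$, and $K_m\ne0$.

For a polynomial $F$ on a Euclidean space, $F(\partial)$ denotes the differential operator with $F(\partial)e^{\langle\xi,\cdot\rangle}=F(\xi)e^{\langle\xi,\cdot\rangle}$.

**Theorem 3 (Order of the bias).** *Let $p,n\ge3$, and let $U$ have independent columns and depart from white normal error at order $m$. If none of the singular values $s_i$, $i\in\mathcal I$, of $X$ is tied, then as $\sigma\to0$,*
$$B(X,\sigma U)=\sigma^mb(X)+o(\sigma^m),\qquad b=\frac1{m!}\,(I-P)\,\{K_m(\partial)P\}\,P.\tag{3}$$
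*Moreover, $b(X)\neq0$ for Lebesgue-almost every $X$. The same holds for the scores.* See Appendix B.2 for the proof.

In practice, the observed loadings are often given the sign that agrees best with the true ones. For independent entries, this convention leads to the same answer.

**Proposition 1.** *Let $p,n\ge3$ and $i<d$, and let $U$ have independent entries. Put $\tilde v_i=\operatorname{sgn}(v_{W,i}^Tv_i)\,v_{W,i}$. Then $\mathbb E\,\tilde v_i$ is a multiple of $v_i$ for all $X\in\Omega$ if and only if $U$ is white normal.* See Appendix B.3 for the proof.

*Remark 1.* Independence cannot be dropped from Theorem 2. If $U=\rho G$, with $G$ white normal and $\rho$ an independent scale shared by all samples, conditioning on $\rho$ shows that loadings and scores are unbiased.

*Remark 2.* Theorem 1 fails for $p=2$. Identify a $2\times n$ matrix with the vector $z\in\mathbb C^n$ whose real and imaginary parts are its rows. The first loading vector has angle $\frac12\arg(z^Tz)$, so $P(gz)=P(z)$ for every complex matrix $g$ with $g^Tg=I$. Let $U=gG$, with $G$ non-zero and white normal. Then $\mathbb EP(X+U)=\mathbb EP(g^{-1}X+G)$, which commutes with $P(g^{-1}X)=P(X)$ by the reflection argument in Appendix B.1. The loadings are therefore unbiased. However, if $g$ is not real, $gg^*$ is not a multiple of the identity, and neither is the covariance matrix of the error.

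## 3. Implications

We now evaluate (3) for data with one component, $X=svq^T$, and errors with independent entries. Here $\mathcal I=\{1\}$, and the leading eigenvector of $\mathbb EP(X+\sigma U)$ is $v+\sigma^mb(X)v+o(\sigma^m)$. We write $v^{\circ j}$ for the entrywise $j$th power of $v$.

### 3.1. Loadings

For independent entries, $K_m(\xi)=\sum_{a,r}\kappa_m(U_{ar})\,\xi_{ar}^m$, where $\kappa_m$ is the $m$th cumulant. It is thus enough to perturb one entry at a time.

Let $W=s(vq^T+xe_ae_r^T)$, and let $\ell_1>\ell_2$ be the two largest eigenvalues of $M=WW^T/s^2$. Their sum is $1+2xv_aq_r+x^2$ and their product is $x^2(1-v_a^2)(1-q_r^2)$. On the span of $v$ and $e_a$, we have $P(W)=(M-\ell_2I)/(\ell_1-\ell_2)$. Hence $(I-vv^T)P(W)v=\gamma(x)(I-vv^T)e_a$, where
$$\begin{aligned}\gamma(x)&=\frac{x(q_r+xv_a)}{\{(1+2xv_aq_r+x^2)^2-4x^2(1-v_a^2)(1-q_r^2)\}^{1/2}}\\
&=q_rx+v_a(1-2q_r^2)x^2+\{q_r-2q_r^3+v_a^2(6q_r^3-4q_r)\}x^3\\
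&\quad+\{v_a(1-10q_r^2+12q_r^4)-v_a^3(2-18q_r^2+20q_r^4)\}x^4+O(x^5).\end{aligned}$$

We sum over $a$ and $r$, using $\sum_rq_r^2=1$ and $(I-vv^T)v=0$. If the variables have unequal error variances $c_1,\dots,c_p$, then
$$b(X)v=\frac{n-2}{s^2}\,(I-vv^T)\operatorname{diag}(c_1,\dots,c_p)\,v,$$
which is the rank-one case of equation (8) in Hellton & Thoresen (2014). For identically distributed errors with $\kappa_3\ne0$ and centred scores, $\sum_rq_r=0$, we obtain
$$b(X)v=\frac{2\kappa_3}{s^3}\Big(\sum_rq_r^3\Big)(I-vv^T)(3v^{\circ2}-\mathbf 1).\tag{4}$$
At this order, skewed errors act through the skewness of the scores. If $\kappa_3=0$ and $\kappa_4\ne0$, then
$$b(X)v=-\frac{2\kappa_4}{s^4}\Big(n-9+10\sum_rq_r^4\Big)(I-vv^T)\,v^{\circ3}.\tag{5}$$

The $a$th entry of $(I-vv^T)v^{\circ3}$ is $v_a(v_a^2-\sum_jv_j^4)$, and the factor containing $n$ is positive for $n\ge8$. Positive excess kurtosis then flattens the component: loadings with $v_a^2>\sum_jv_j^4$ shrink, and smaller non-zero loadings grow. Negative excess kurtosis has the opposite effect.

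### 3.2. Scores

Formulas (4) and (5) apply to the scores after $(v,p)$ and $(q,n)$ are interchanged. The kurtosis coefficient for the scores therefore grows with the number of variables.

Scores can also reveal a departure from normality that the loadings of rank-one data do not. Suppose that the columns of $U$ are independent and spherically symmetric, as with multivariate $t$ errors. The map $2vv^T-I$ fixes $X=svq^T$ and preserves the distribution of $U$, so the loadings have no bias at any rank-one $X$. By Theorem 2, both loadings and scores are nevertheless biased at some $X\in\Omega$, unless the error is white normal.

### 3.3. Error correction

For independent columns $N(0,\Sigma_U)$, the bias can be removed by adding artificial error with covariance matrix $cI-\Sigma_U$, for $c$ large enough. Theorem 2 shows that this device is limited to normal errors. By Cramér's theorem (Feller, 1971, Section XV.8), a sum of independent random vectors is normal only if each term is normal. Thus, if $U$ has independent columns and is not normal, no independent artificial error with independent columns removes the bias for all $X$.

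For the same reason, averaging $N$ independent replicates of the data before the analysis does not remove the bias. It multiplies the leading term in (3) by $N^{1-m}$.

## 4. Example – exponential errors

We show that the bias can be large when the first two singular values are close, however large they are. Let the entries of $U$ be independent standard exponential variables minus one. They are centred and uncorrelated with equal variance.

In Lemma 1, take $k=2$, $l=0$ and $\mathcal I=\{1\}$, and let $V$ and $Q$ consist of the first two coordinate vectors. Put
$$X=LX_0+VY_yQ^T,\qquad Y_y=\begin{pmatrix}y_1&y_2\\y_2&-y_1\end{pmatrix},$$
so that the first two singular values are $L\pm|y|$. As $L\to\infty$,
$$\mathbb EP(W)\to\tfrac12V(I+Y_\omega)V^T,\qquad\omega=\mathbb E\,\frac{y+\zeta}{|y+\zeta|},$$
where $2\zeta=(A,T)=(U_{11}-U_{22},\,U_{12}+U_{21})$.

Now let $y\to0$. Because $A$ is symmetric and independent of $T$, $\omega$ tends to $(0,\mathbb Eh(T))$, where $h(x)=\mathbb E\{x(A^2+x^2)^{-1/2}\}$. For $x>0$, the density of $T$ at $x$ minus its density at $-x$ is
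$$\delta(x)=e^{-2}\{(2+x)e^{-x}-(2-x)_+e^{x}\}.$$
This is negative below the positive root $x_0$ of $\tanh x=x/2$ and positive above it. As $\int_0^\infty x\delta(x)\,dx=\mathbb ET=0$ and $h(x)/x$ is strictly decreasing,
$$\mathbb Eh(T)=\int_0^\infty\Big\{\frac{h(x)}x-\frac{h(x_0)}{x_0}\Big\}x\,\delta(x)\,dx<0 .$$

The leading eigenvector of the expected projection therefore tends to $(e_1-e_2)/\sqrt2$, whatever the direction of $y$. For $y=(\varepsilon,0)$ with $\varepsilon\downarrow0$, this is $45^\circ$ away from the true loadings $e_1$. For $y=(0,\varepsilon)$, it is the true *second* component.

## 5. Discussion

For $p,n\ge3$ and errors that are independent between samples, exact directional unbiasedness holds only for white normal error. Homogeneous variance removes the term of order $\sigma^2$, and the first non-zero higher cumulant then takes over. The conclusion of Hellton & Thoresen (2014) about the direction of the loadings under homogeneous error is thus correct, but it depends on normality.

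The bias need not be large. Theorem 3 concerns fixed $p$ and $n$ with $\sigma\to0$, and the terms (4) and (5) are small for a strong component that is spread over many variables and samples. Section 4 shows the opposite situation, with localized components and close eigenvalues.

We have not treated the last component, or Theorem 2 with $\min(p,n)=2$. Nor have we classified the unbiased errors when both samples and variables are dependent. Theorem 1 gives a necessary condition, and invariance under left and right orthogonal transformations is sufficient whenever ties have probability zero. We do not know whether rotational invariance is necessary for $p,n\ge3$.

## Appendix A. Proof of Lemma 1 and Theorem 1

### A.1. Proof of Lemma 1

We use the standard reduction for a multiple eigenvalue (Kato, 1995, Chapter II). Let $M=M_0+\varepsilon M_1(\Delta)+\varepsilon^2M_2(\Delta)$ be symmetric and polynomial in $\Delta$. Let the columns of $V$ be an orthonormal basis for the eigenspace of $M_0$ with eigenvalue $c$.

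The spectral projection $\Gamma$ for the eigenvalues of $M$ near $c$ is analytic in $(\varepsilon,\Delta)$ near $\varepsilon=0$. So is the orthonormal basis $V_\varepsilon=\Gamma V(V^T\Gamma V)^{-1/2}$ of its range. Differentiating at $\varepsilon=0$ and using $V_\varepsilon^TV_\varepsilon=I$ gives
$$V_\varepsilon^TMV_\varepsilon=cI+\varepsilon H(\varepsilon,\Delta),\qquad H(0,\Delta)=V^TM_1(\Delta)V,$$
with $H$ analytic. The eigenvalues of $H$ are continuous. Where $H(0,\Delta)$ is simple, the eigenvalues and eigenprojections are analytic near $\varepsilon=0$, and so converge with all derivatives in $\Delta$.

Take $\varepsilon=1/L$ and $M=(X_0+\varepsilon\Delta)(X_0+\varepsilon\Delta)^T$. As $V^TX_0=Q^T$, we have $H(0,\Delta)=2\bar\Delta$. The indices in $\mathcal I$ outside the tie belong to simple eigenvalues of $M_0$ and contribute $P_0$. This proves the statements about singular values and loadings. For the scores, use $M=(X_0+\varepsilon\Delta)^T(X_0+\varepsilon\Delta)$ and the basis $Q$, which gives the same $H(0,\Delta)$. ∎

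We need one more consequence of the reduction. Let $\mathcal J$ be $\{1\}$, $\{2\}$ or $\{1,2\}$. Put $D=-e_3e_3^T$ in the first case and $D=e_3e_3^T$ otherwise. For a symmetric $3\times3$ matrix $Y$, let $y(Y)=((Y_{11}-Y_{22})/2,\,Y_{12})$. Taking $M=D+\varepsilon Y$ gives
$$\mu_{\mathcal J}(LD+Y)-\mu_{\mathcal J}(LD)\to\ell(Y)+|y(Y)|,\qquad L\to\infty.\tag{6}$$
Here $\ell(Y)=(Y_{11}+Y_{22})/2$, with $Y_{33}$ added if $\mathcal J=\{1,2\}$. All derivatives converge where $y(Y)\ne0$.

### A.2. Two invariance lemmas

**Lemma 2.** *Let $\mathcal J$ be a non-empty proper subset of $\{1,2,3\}$, and let $f$ be locally Lipschitz on the simple symmetric $3\times3$ matrices. If*
$$\{I-\Pi_{\mathcal J}(Y)\}\,\nabla f(Y)\,\Pi_{\mathcal J}(Y)=0\tag{7}$$
*for almost every $Y$, then $f(RYR^T)=f(Y)$ for all simple $Y$ and all $R\in SO(3)$.*

*Proof.* Write $Y=R\Lambda R^T$, with $\Lambda$ diagonal and decreasing and $R=[u_1,u_2,u_3]\in SO(3)$. Lebesgue-null sets of $Y$ correspond to null sets of $(R,\Lambda)$ under the product of Haar and Lebesgue measure.

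Let exactly one of $a,b$ lie in $\mathcal J$, and let $R_{ab}(t)$ be the rotation by $t$ in the $(a,b)$ coordinate plane. The curve
$$Y(t)=RR_{ab}(t)\,\Lambda\,R_{ab}(t)^TR^T$$
has initial velocity proportional to $u_au_b^T+u_bu_a^T$, which is orthogonal to $\nabla f(Y)$ when (7) holds. By Fubini's theorem and the invariance of Haar measure, for almost every $(R,\Lambda)$ the Lipschitz function $f(Y(t))$ has derivative zero for almost every $t$. It is therefore constant, and by continuity this holds for every $(R,\Lambda)$.

There are two such pairs $\{a,b\}$, and the rotations about two coordinate axes generate $SO(3)$. ∎

Let $\mathcal C$ be the set of matrices $v_1q_1^T-v_2q_2^T$ formed from orthonormal pairs. Changing the sign of $q_2$ shows that the plus sign gives the same set. Put $T_0=\operatorname{diag}(1,-1,0)$. A *frame* is a matrix with three orthonormal columns.

**Lemma 3.** *Let $\Phi$ be any map on $\mathcal C$ such that $\Phi(VRT_0R^TQ^T)=\Phi(VT_0Q^T)$ for all frames $V,Q$ and all $R\in SO(3)$. Then $\Phi$ is constant.*

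*Proof.* Write $\Phi(v_1,v_2;q_1,q_2)$ for the value at $v_1q_1^T-v_2q_2^T$, and complete the pairs to frames with any $v_3$ and $q_3$. Put $v(\alpha)=v_2\cos\alpha+v_3\sin\alpha$, and define $q(\alpha)$ likewise. Rotation by $\alpha$ in the $(2,3)$ plane gives
$$\Phi(v_1,v_2;q_1,q_2)=\Phi(v_1,v(\alpha);q_1,q(\alpha)).$$
Apply the same rotation to the frames $[v_1,v(\alpha),v(\alpha+\pi/2)]$ and $[q_1,q(\alpha),q(\alpha-\pi/2)]$. This shows that the value also equals $\Phi(v_1,v(2\alpha);q_1,q_2)$.

Thus $v_2$ can be replaced by any unit vector orthogonal to $v_1$, with the other three vectors fixed. The same argument applies to each of the four vectors. Any two pairs are joined by the steps
$$(v_1,v_2)\to(v_1,w)\to(v_1',w)\to(v_1',v_2'),$$
where $w$ is a unit vector orthogonal to $v_1$ and $v_1'$. ∎

### A.3. Proof of Theorem 1

Let $i^*=\max\mathcal I$, taking $\mathcal I=\{i\}$ under (iii). We use Lemma 1 with $k=3$ and $l=\min(i^*-1,d-3)$, so that $\mathcal J$ is $\{1\}$, $\{2\}$ or $\{1,2\}$. The frames $V$ and $Q$ are arbitrary. For simple $Y$ and large $L$,
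$$X_L=LX_0+VYQ^T\in\Omega,\qquad P(X_L)=P_0+V\Pi_{\mathcal J}(Y)V^T.\tag{8}$$

*Step 1: an invariant function.* Define
$$f(Y)=\mathbb E\{\mu_{\mathcal J}(Y+\bar U)-\mu_{\mathcal J}(\bar U)\}.$$
By Weyl's inequality, $f$ is finite and Lipschitz without any moment assumption. By Fubini's theorem, for almost every $Y$ the matrix $Y+\bar U$ is almost surely simple. At such $Y$, dominated convergence shows that $f$ is differentiable, with $\nabla f(Y)=\mathbb E\,\Pi_{\mathcal J}(Y+\bar U)$.

Under (i), let $L\to\infty$ in $B(X_L,U)=0$. By (2), (8) and bounded convergence, we obtain (7). The argument under (ii) is the same. Lemma 2 and continuity give
$$f(RYR^T)=f(Y)\qquad\text{for all symmetric }Y\text{ and }R\in SO(3).\tag{9}$$

Under (iii), Lemma 1 gives
$$\frac{n\lambda_i(X_L+U)-L^2}{2L}\to\mu_{\mathcal J}(Y+\bar U).$$
The expectations converge because $|s_i(X_L+U)-L|\le\|Y\|+\|U\|$. Replacing $Y$ by $RYR^T$ leaves the singular values of $X_L$ unchanged, so (9) holds again.

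*Step 2: separating the third eigenvalue.* Replacing $(V,Q)$ by $(VR,QR)$ replaces $\bar U$ by $R^T\bar UR$ and $f(Y)$ by $f(RYR^T)$. By (9), the function $f$ is unchanged.

Let $\zeta=y(\bar U)$, and extend the matrix $Y_y$ of Section 4 by a zero row and column. By (6) and bounded convergence,
$$f(LD+Y_y)-f(LD)\to g(y)=\mathbb E\{|y+\zeta|-|\zeta|\},\qquad y\in\mathbb R^2 .$$
Hence $g$ is also unchanged.

*Step 3: $g$ determines the distribution of $\zeta$.* This is known from the theory of spatial quantiles (Koltchinskii, 1997), and we include a short proof. Away from the origin, the Fourier transform of $|y|$ on $\mathbb R^2$ is $-2\pi|\eta|^{-3}$. Let $\hat\chi$ be smooth with compact support in $\mathbb R^2\setminus\{0\}$, and define $\chi_1$ by $\hat\chi_1=-|\eta|^3\hat\chi/(2\pi)$. Then $|\cdot|*\chi_1=\chi$ and $\int\chi_1=0$, so
$$\int g(y)\chi_1(y)\,dy=\mathbb E\,\chi(-\zeta).$$
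These expectations determine the characteristic function of $\zeta$.

The first coordinate of $2\zeta$ is $\langle VT_0Q^T,U\rangle$. Its distribution is therefore unchanged when $(V,Q)$ is replaced by $(VR,QR)$. By Lemma 3, $\langle\xi,U\rangle$ has the same distribution for all $\xi\in\mathcal C$.

*Step 4: moments.* Assume finite variances, and let $A_j=v_j^TUq_j$. As $A_1+A_2$ and $A_1-A_2$ have the same distribution, $\mathbb EA_2=0$ and $\operatorname{Cov}(A_1,A_2)=0$. Thus all entries are centred, and entries that share neither a row nor a column are uncorrelated.

Further, $\operatorname{Var}A_1+\operatorname{Var}A_2$ is constant. For any two choices of $(v_1,q_1)$, one choice of $(v_2,q_2)$ is orthogonal to both. Hence $\operatorname{Var}(v^TUq)$ is the same for all unit vectors $v$ and $q$. Taking coordinate vectors, and normalized sums of two of them, shows that the variances are equal and that entries in the same row or column are uncorrelated. ∎

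## Appendix B. Proof of Theorems 2 and 3 and Proposition 1

### B.1. Proof of Theorem 2

We denote the columns of $\xi$ by $\xi_r$.

**Lemma 4.** *Let $\psi_1,\dots,\psi_n$ be continuous complex functions on $\{x\in\mathbb R^p:|x|<\delta\}$ that vanish at 0. Suppose that, for each $0\le t<\delta$, the sum $\sum_r\psi_r(t\xi_r)$ is the same for all $\xi\in\mathcal C$. Then $\psi_r(x)=c|x|^2$ for all $r$, with one constant $c$.*

*Proof.* Call the common value $h(t)$. Taking $q_1=e_r$ and $q_2=e_j$ gives $\psi_r(x)+\psi_j(w)=h(t)$ whenever $r\ne j$, $x\perp w$ and $|x|=|w|=t$. Given $r,r'$ and vectors $x,x'$ of length $t$, choose $j\notin\{r,r'\}$ and $w$ orthogonal to both vectors. It follows that $\psi_r(x)=\psi_{r'}(x')$. Thus $\psi_r(x)=F(|x|^2)$ for one function $F$, and $h(t)=2F(t^2)$.

Now take $q_1=e_1\cos\beta+e_2\sin\beta$ and $q_2=e_3$. This gives
$$F(t^2\cos^2\beta)+F(t^2\sin^2\beta)=F(t^2).$$
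So $F$ is additive and continuous on $[0,\delta^2)$, and hence linear. ∎

By transposition, we may assume that the columns of $U$ are independent. Let $\psi_r$ be the principal logarithm of the characteristic function of the $r$th column, on a ball so small that $|\psi_r|<\pi/n$. Then $\sum_r\psi_r(t\xi_r)$ is the principal logarithm of $\mathbb E\exp(\mathrm it\langle\xi,U\rangle)$. By Theorem 1 and Lemma 4, $\psi_r(x)=c|x|^2$ near the origin.

The constant is real because $\psi_r(-x)=\overline{\psi_r(x)}$, and non-positive because characteristic functions are bounded by one. Every linear form of a column thus has the moments of the corresponding form of $N(0,-2cI)$. Normal distributions are determined by their moments, so $U$ is white normal.

Conversely, let $U$ be white normal, and suppose that no $s_i$, $i\in\mathcal I$, is tied. The reflections $H=I-2P(X)$ and $H'=I-2P'(X)$ satisfy $HXH'=X$, so $HWH'$ has the same distribution as $W$. Almost surely, $P(W)$ involves no tie and $P(HWH')=HP(W)H$. Hence $\mathbb EP(W)$ commutes with $H$, which gives $B(X,U)=0$. The scores are treated in the same way, and (iii) follows from the orthogonal invariance of $U$. ∎

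### B.2. Proof of Theorem 3

*The expansion.* The map $P$ is bounded and is analytic near $X$. Its Taylor remainder of order $m$ at $X+\Delta$ is therefore at most $C\min(\|\Delta\|^{m+1},\|\Delta\|^m)$ for all $\Delta$. By dominated convergence,
$$\mathbb EP(X+\sigma U)=\sum_{j=0}^m\frac{\sigma^j}{j!}\,\mathbb E\langle U,\partial\rangle^jP(X)+o(\sigma^m).$$
Let $G$ be white normal with the same variance as $U$ if $m\ge3$, and let $G=0$ if $m=2$. The moments of $U$ and $G$ agree below order $m$, and
$$\mathbb E\langle\xi,U\rangle^m-\mathbb E\langle\xi,G\rangle^m=K_m(\xi).$$
Subtracting the two expansions and using $B(X,\sigma G)=0$ gives (3).

*Non-vanishing.* The function $b$ is real analytic on the open set $\Omega$, whose complement is null. This set is connected. Indeed, $s_d$ can be decreased to zero within $\Omega$. The signs of $v_d$ and $q_d$ are then free, so both full matrices of singular vectors can be taken in the connected special orthogonal groups. It therefore suffices to rule out $b\equiv0$ on $\Omega$.

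Suppose that $b\equiv0$, and use the setting of Appendix A.3. For symmetric $T$, put $K_{V,Q}(T)=K_m(VTQ^T)$. Since $\langle T,\bar\Delta\rangle=\langle VTQ^T,\Delta\rangle$, the operator $K_m(\partial)$ acts on functions of $\bar\Delta$ as $K_{V,Q}(\partial)$. Let $L\to\infty$ in $b(X_L)=0$. The convergence of derivatives in (2) shows that
$$f=K_{V,Q}(\partial)\mu_{\mathcal J}$$
satisfies (7) at all simple $Y$. By Lemma 2, $f$ is invariant under rotations.

As $\mu_{\mathcal J}$ is itself invariant, $f(RYR^T)=K_{VR,QR}(\partial)\mu_{\mathcal J}(Y)$. Hence the polynomial $F=K_{V,Q}-K_{VR,QR}$ satisfies $F(\partial)\mu_{\mathcal J}=0$ at all simple matrices. Apply this at $LD+Y$ and use (6). The linear term disappears because $m\ge2$, leaving
$$F_0(\partial)|y|=0\quad\text{on }\mathbb R^2\setminus\{0\},\qquad F_0(\eta)=F(Y_\eta/2).$$

The distribution $F_0(\partial)|y|$ is then supported at the origin, so its Fourier transform is a polynomial. Thus $F_0(\eta)|\eta|^{-3}$ agrees with a polynomial for $\eta\ne0$. Because $|\eta|^3$ is not a rational function, $F_0=0$. In particular, $F(T_0)=0$.

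By Lemma 3, $K_m$ is constant on $\mathcal C$. By independence, $K_m(\xi)$ is a sum of homogeneous polynomials in the separate columns $\xi_r$. Lemma 4 gives $K_m(\xi)=c\|\xi\|^2$, and homogeneity forces $c=0$ if $m\ge3$. This contradicts the definition of $m$. The proof for the scores is identical. ∎

### B.3. Proof of Proposition 1

For white normal error, the reflections in Appendix B.1 show that $\tilde v_i$ and $-H\tilde v_i$ have the same distribution. Hence $\mathbb E\tilde v_i$ is a multiple of $v_i$.

For the converse, apply Lemma 1 with $k=2$, $l=i-1$ and $\mathcal I=\{i\}$ to $X=LX_0+VY_yQ^T$. Regard $y$ and $\zeta=(\bar U_{11}-\bar U_{22})/2+\mathrm i\bar U_{12}$ as complex numbers. For almost every $y$, almost surely $1+\zeta/y\notin(-\infty,0]$. The signed angle from $v_i$ to $\tilde v_i$ then tends to $\frac12\operatorname{Arg}(1+\zeta/y)$. Therefore
$$\mathbb E\sin\{\tfrac12\operatorname{Arg}(1+\zeta/y)\}=0\qquad\text{for almost every }y.\tag{10}$$

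Fix an integer $j\neq0$, and define
$$h(t)=\int_{-\pi}^{\pi}\sin\{\tfrac12\operatorname{Arg}(1+e^{t+\mathrm i\phi})\}\,e^{-\mathrm ij\phi}\,d\phi,\qquad\nu(A)=\mathbb E\big(e^{\mathrm ij\arg\zeta};\ \zeta\ne0,\ \log|\zeta|\in A\big).$$
Multiplying (10) by $e^{\mathrm ij\arg y}$ and integrating over $\arg y$ gives $\int h(u-t)\,\nu(du)=0$ for almost every $t$.

We have $h(t)=O(e^t)$ as $t\to-\infty$, and $h(t)=h_\infty+O(e^{-t})$ as $t\to\infty$, where
$$|h_\infty|=\Big|\int_{-\pi}^\pi\sin(\phi/2)\sin(j\phi)\,d\phi\Big|=\frac{8|j|}{4j^2-1}\ne0 .$$
The difference $h(t+1)-h(t)$ thus decays exponentially and has integral $h_\infty$. Its Fourier transform is analytic in a strip and has only isolated real zeros. The Fourier transform of $\nu$ then vanishes outside a discrete set, and by continuity $\nu=0$. As this holds for all $j\ne0$, the distribution of $\zeta$ is rotation invariant.

Take $V=[e_a,e_{a'}]$ and $Q=[e_r,\pm e_{r'}]$. The real and imaginary parts of $2\zeta$ are $U_{ar}\mp U_{a'r'}$ and $U_{a'r}\pm U_{ar'}$, and they are independent. By Maxwell's theorem (Feller, 1971, Section III.4), a rotation-invariant vector with independent coordinates is centred normal, possibly degenerate. Cramér's theorem shows that every $U_{ar}$ is normal, and the two choices of sign show that it is centred.

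It remains to compare the variances. The hypothesis at $X/\sigma$ gives $(I-v_iv_i^T)\,\mathbb E\tilde v_i=0$ for $W=X+\sigma U$. Let $\theta$ be the acute angle between the axes of $v_i$ and $v_{W,i}$. As $P$ is bounded and Lipschitz near $X$, $\sin\theta\le C\sigma\|U\|$. Hence
$$|B(X,\sigma U)v_i|=\big|\mathbb E\{(v_i^T\tilde v_i-1)(I-v_iv_i^T)\tilde v_i\}\big|\le\mathbb E\sin^3\theta=O(\sigma^3)$$
for every $X\in\Omega$. Unequal variances would contradict Theorem 3 with $m=2$. Thus $U$ is white normal. ∎
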